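# An Optimal Inertial Extragradient Method for Nondegenerate Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inertia can accelerate the solution of a nondegenerate pseudomonotone equilibrium problem in a real Hilbert space. The bifunction is assumed pseudomonotone on a neighbourhood of the feasible set, and its diagonal gradient $F$ is $L$-Lipschitz with curl at most $K$. Nondegeneracy is measured by a length $r$. It holds if $F$ is Lipschitz and bounded away from zero, and also if $F'$ is Lipschitz and $\|F\|+\|F'\|$ is bounded away from zero. Let $R$ bound the initial distance to the solution set. For bounded $R/r$, our inertial extragradient method reaches residual $\varepsilon$ with $O(1+\sqrt{LR/\varepsilon}+\sqrt{LK}\,R/\varepsilon)$ evaluations of $F$ and projections. In infinite dimension no deterministic method has a better order, even for affine monotone problems. The iterates converge strongly without any weak continuity assumption. In particular, Nesterov's rate $N^{-2}$ extends from convex to nondegenerate pseudoconvex minimization.

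2020 *Mathematics Subject Classification.* 65K15, 47J25, 90C26, 90C60.

*Key words and phrases.* inertial term; extragradient method; equilibrium problem; pseudomonotone operator; optimal complexity; strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $g$, the Equilibrium Problem (EP) of Blum and Oettli [4] asks for $x^*\in C$ with
$$g(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $SOL(g,C)$. For pseudomonotone $g$, the basic algorithm is the extragradient method [25]. Many of its variants start each iteration from the extrapolated point
$$w_m=x_m+\theta_m(x_m-x_{m-1}),\tag{1.2}$$
in the hope of obtaining the acceleration found by Polyak [21] and Nesterov [20] for convex minimization.

For example, Joseph et al. [14] combine (1.2) with viscosity, relaxation and a half-space step, with the stated aim of a better rate of convergence. Their analysis makes the inertial term vanish faster than the viscosity parameter and treats it as an error, so it gives no rate. Their test problem is
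$$g(x,y)=\langle Px+Qy+q,\,y-x\rangle\tag{1.3}$$
with symmetric matrices $P$ and $Q$. Here the diagonal gradient $Fx=\nabla_2g(x,x)=(P+Q)x+q$ has a nonzero derivative and no curl. Neither property enters the usual convergence theory.

The known rates leave a wide gap. For Lipschitz pseudomonotone operators, Dang and Lan [9] showed that $O(\varepsilon^{-2})$ evaluations give residual $\varepsilon$. Lin and Jordan [16] obtain $O(\varepsilon^{-1})$ iterations under the Minty condition, using Jacobians and a subproblem solver. The ellipsoid method of [2] is logarithmic in $1/\varepsilon$, but its cost grows with the dimension. For smooth quasiconvex minimization, the normalized gradient method has the rate $O(N^{-1})$ in function values [12].

For monotone operators, the optimal first-order complexity is $\varepsilon^{-1}$ [27]. It can be improved when the operator is given as a convex gradient plus a small monotone part [8], or, locally, when the spectrum of its Jacobian is thin [3]. Acceleration is also known for quasar-convex functions [13] and under the two-sided relaxation of convexity in [17]. These works assume a quantitative inequality, whereas pseudomonotonicity prescribes only a sign.

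This leads to the following question. *Can inertia give a pseudomonotone problem the full acceleration available for monotone problems, including complexities below $\varepsilon^{-1}$?*

We show that it can, provided that pseudomonotonicity holds near $C$ and that $F$ is nondegenerate in the sense of Condition A(3) below. For a smooth problem on a compact subset of $\mathbb R^n$, nondegeneracy excludes only points at which $F$ and its entire Jacobian vanish together. The Jacobian may be indefinite or have rank one. The complexity is
$$\Theta\Big(\sqrt{LR/\varepsilon}+\sqrt{LK}\,R/\varepsilon\Big)\qquad(\varepsilon\to0)\tag{1.4}$$
when the initial distance $R$ is bounded by a constant multiple of the nondegeneracy length. The upper bound is Theorem 3.1, and the lower bound, for deterministic methods in infinite dimension, is Theorem 5.1.

Two facts drive the proof. First, the sign condition forces monotonicity up to a *relative* error of order $\|x-y\|^{1/2}$ (Lemma 3.1). Second, the friction of a Nesterov-type scheme absorbs an error of this order (Lemma 3.4).

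Several components are borrowed. The inner step is Tseng's [26], and accelerated extragradient steps for convex problems appear in [18]. The use of extra friction follows [6], recursive regularization comes from [1, 7], and the relative-error proximal step comes from [23]. The outer projection is Haugazeau's [11], as used in [24].

## 2. PRELIMINARIES

We write $P_C$ for the metric projection, $N_C$ for the normal cone and $B(x,r)$ for an open ball. Recall that $w-P_Cw\in N_C(P_Cw)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Fix $r>0$ and let $U=\{x:\operatorname{dist}(x,C)<r\}$. We consider $g:U\times U\to\mathbb R$ such that $g(x,x)=0$, and $g(x,\cdot)$ is convex and Gâteaux differentiable at $x$, with gradient $Fx$ there.

**Definition 2.1.**

(a) $g$ is *pseudomonotone* on $U$ if $g(x,y)\ge0\Rightarrow g(y,x)\le0$ for all $x,y\in U$.

(b) $F$ is *pseudomonotone* on $U$ if $\langle Fx,y-x\rangle\ge0\Rightarrow\langle Fy,y-x\rangle\ge0$ for all $x,y\in U$.

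(c) $F$ has *curl at most $K$* on $C$ if $\big|\oint_{\partial T}\langle Fx,dx\rangle\big|\le K\operatorname{area}(T)$ for every triangle $T\subset C$.

Since $g(x,y)\ge\langle Fx,y-x\rangle$, (a) implies (b). By Green's theorem, an $L$-Lipschitz operator has curl at most $2L$. For a $C^1$ operator one may take $K=\sup_C\|F'-F'^*\|$, and for a gradient $K=0$.

Put $A=F+N_C$. Then $SOL(g,C)=\{x:0\in Ax\}$. The *residual* of $y\in C$ is $\operatorname{dist}(0,Ay)$. If $b\in Ay$, then
$$g(y,z)\ge\langle Fy,z-y\rangle\ge\langle b,z-y\rangle\quad\forall z\in C.\tag{2.1}$$
Thus residual at most $\varepsilon$ gives $g(y,z)\ge-\varepsilon\|z-y\|$ on $C$.

**Lemma 2.1** ([15]). *If $F$ is continuous and pseudomonotone on $C$, then*
$$SOL(g,C)=\{p\in C:\langle Fz,z-p\rangle\ge0\ \ \forall z\in C\}.$$
*In particular, this set is closed and convex.*

**Lemma 2.2** ([10]). *If $Z\subset\mathbb R^n$ is nonempty, compact and convex, and $G:Z\to\mathbb R^n$ is continuous, then some $p\in Z$ satisfies $\langle Gp,z-p\rangle\ge0$ for all $z\in Z$.*

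**Lemma 2.3** (Markov and Bernstein, see [5]). *Let $Q$ be a real polynomial of degree at most $n$ with $|Q|\le1$ on $[0,L]$. Then $|Q'(0)|\le2n^2/L$, and*
$$\log|Q(z)|\le n\operatorname{arcosh}\frac{|z|+|z-L|}{L}\quad\forall z\in\mathbb C.$$

## 3. PROPOSED ALGORITHM

**Assumption 3.1.**

**Condition A.**

1. $F$ is pseudomonotone on $U$. This holds if $g$ is.
2. $F$ is $L$-Lipschitz on $C$ and has curl at most $K$ on $C$, where $L>0$ and $0\le K\le2L$.
3. (Nondegeneracy.) For each $x\in C$, at least one of the following holds on $B(x,r)$:
   - (a) $F$ is Lipschitz with constant $\|Fx\|/r$;
   - (b) $F$ is Fréchet differentiable and $F'$ is Lipschitz with constant $\|F'(x)\|/r$.
4. $SOL(g,C)\ne\emptyset$.

**Condition B.** Put $\rho=r/576$ and $\delta=10^{-3}$. Let $\eta_0\in(0,\delta]$ be the absolute constant of Lemma 3.4, and put $\eta_1=\delta^2\eta_0$ and $\sigma=K/\eta_0$. Choose $\varepsilon_0>0$ and $0<D\le\eta_1^2\rho/32$.

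**Remark 3.1.** Suppose that $F'$ is $M$-Lipschitz on $U$. If $\|F'(x)\|\ge Mr$, then (b) holds at $x$. Otherwise $F$ is $2Mr$-Lipschitz on $B(x,r)$, and (a) holds as soon as $\|Fx\|\ge2Mr^2$. Hence A(3) holds for small $r$ whenever
$$\inf_{x\in C}\big(\|Fx\|+\|F'(x)\|\big)>0.$$
It also holds for small $r$, without differentiability, if $F$ is Lipschitz on $U$ and $\inf_C\|F\|>0$.

For $c\in H$ and $\mu>0$, write $G=F+\mu(\cdot-c)$, and let $\mathcal P(c,\mu)$ be the problem $0\in Gp+N_C(p)$. For a solution $p$ we always write
$$a=\mu(c-p)\in Ap,\qquad d=\|c-p\|.$$
The following procedures treat $\mathcal P(c,\mu)$ from a starting point $z\in H$.

**Procedure $\mathcal I(c,\mu,z)$** (inertial steps). Put $\lambda=1/(20(L+\mu))$, $N=\lceil44/(\delta\sqrt{\lambda\mu})\rceil$ and $u_{-1}=u_0=z$. For $k=0,\dots,N$ compute
$$\begin{cases}w_k=u_k+\theta_k(u_k-u_{k-1}),\qquad\theta_k=\dfrac{k-1}{k+8},\\ v_k=P_C\big(w_k-\lambda G(P_Cw_k)\big),\\ u_{k+1}=v_k-\lambda\big(Gv_k-G(P_Cw_k)\big).\end{cases}$$
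Return $v_N$.

**Procedure $\mathcal J(c,\mu,z)$** (proximal extragradient steps, for $\mu<\sigma$). Put $z_0=z$. For $0\le k<\lceil60\sigma/\mu\rceil$ compute
$$(y,b)=\mathcal R\Big(\frac{\mu c+\sigma z_k}{\mu+\sigma},\,\mu+\sigma,\,z_k\Big),\qquad z_{k+1}=z_k-\frac{b+\mu(y-c)}{\sigma}.$$
Return the last $z_{k+1}$.

**Procedure $\mathcal R(c,\mu,z)$** (recursive regularization). If $\mu\ge L/\delta$, return the pair
$$y=P_C\big(c-F(P_Cz)/\mu\big),\qquad b=\mu(c-y)+Fy-F(P_Cz).$$
Otherwise let $z'=\mathcal I(c,\mu,z)$ if $\mu\ge\sigma$ and $z'=\mathcal J(c,\mu,z)$ if $\mu<\sigma$, and return $\mathcal R\big((c+z')/2,\,2\mu,\,z'\big)$.

The recursion is finite, because $\mathcal J$ calls $\mathcal R$ only with a parameter larger than $\sigma$. Every output $(y,b)$ of $\mathcal R$ satisfies $b\in Ay$.

**Algorithm 3.1.** *An accelerated inertial extragradient method.*

**Step 1:** Choose $x_0\in H$ and set $m=0$.

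**Step 2:** For $\mu=2^{-i}L/\delta$, $i=0,1,\dots$, compute $(y,b)=\mathcal R(x_m,\mu,x_m)$ until
$$\|b\|\le\varepsilon_m\quad\text{or}\quad\|y-x_m\|\ge D.$$
Call the last pair $(y_m,b_m)$.

**Step 3:** If $\|b_m\|\le\varepsilon_m$, *record* $y_m$ and set $\varepsilon_{m+1}=\varepsilon_m/2$. Otherwise set $\varepsilon_{m+1}=\varepsilon_m$.

**Step 4:** Construct
$$T_m=\{z:\langle b_m,z-y_m\rangle\le0\},\qquad T_m'=\{z:\langle x_0-x_m,z-x_m\rangle\le0\}.$$
Compute $x_{m+1}=P_{T_m\cap T_m'}x_0$, increase $m$ by one and return to Step 2.

**Remark 3.2.** The projection in Step 4 has a closed form, and $F'$ is never evaluated. By *cost* we mean the number of evaluations of $F$ and projections onto $C$.

We begin with the basic inequality.

**Lemma 3.1.** *Under A(1) and A(3), all $x,y\in C$ with $s=\|y-x\|\le\rho$ satisfy*
$$\langle Fy-Fx,y-x\rangle\ge-\sqrt{s/\rho}\;|\langle Fx,y-x\rangle|.\tag{3.1}$$

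*Proof.* Put $\alpha_0=\langle Fx,y-x\rangle$. If $\alpha_0=0$, the claim follows from pseudomonotonicity. Let $\alpha_0\ne0$.

*Case (a).* Let $y'$ be the projection of $y$ onto the hyperplane through $x$ orthogonal to $Fx$. Then $\|y'-x\|\le s$ and $\|y-y'\|=|\alpha_0|/\|Fx\|$. Pseudomonotonicity gives $\langle Fy'-Fx,y'-x\rangle\ge0$. Hence
$$\langle Fy-Fx,y-x\rangle\ge\langle Fy-Fy',y-x\rangle+\langle Fy'-Fx,y-y'\rangle\ge-\frac{2s}{r}|\alpha_0|,$$
which implies (3.1).

*Case (b).* Let $\ell=\|F'(x)\|$. If $\ell=0$, then $F$ is constant on $B(x,r)$, so we may assume $\ell>0$. Put $M=\ell/r$, $\tau=\sqrt{sr}$ and $\varsigma=\operatorname{sign}\alpha_0$. Then
$$s\le\tau/24,\qquad M\tau\le\ell/24,\qquad M\tau^2=\ell s.$$
Choose $\xi,\omega\in H$ with $\|\xi\|=\tau$, $\|\omega\|=s$ and $\varsigma\langle F'(x)\xi,\omega\rangle\le-\frac34\ell\tau s$. We translate and tilt the segment $[x,y]$: for $|t|\le1$, let
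$$x_t=x+t\xi,\qquad v_t=y-x+t\omega,\qquad y_t=x_t+v_t.$$
Both $x_t$ and $y_t$ lie in $B(x,r/20)$, where $\|F'\|\le1.05\,\ell$. Define
$$\alpha(t)=\langle Fx_t,v_t\rangle,\qquad\beta(t)=\langle Fx_t-Fy_t,v_t\rangle.$$
These functions have Lipschitz derivatives. Almost everywhere,
$$\alpha''=\Big\langle\frac{d^2}{dt^2}Fx_t,v_t\Big\rangle+2\langle F'(x_t)\xi,\omega\rangle.$$
Since $\|v_t\|\le2s$, this gives
$$\varsigma\alpha''\le-\tfrac32\ell\tau s+4M\tau^2s\le-\ell\tau s.\tag{3.2}$$
In the same way,
$$|\beta''|\le2sM\big(\tau^2+(\tau+s)^2\big)+2s\big(2Ms\tau+1.05\,\ell s\big)\le8\ell s^2.$$
Let $\theta=24s/\tau=\sqrt{s/\rho}$. By the last two estimates, $\Phi=\beta-\theta\varsigma\alpha$ is convex on $[-1,1]$.

We claim that $\Phi\le0$ at some point of $[0,1]$. If $\alpha(t)=0$ for some $t\in[0,1]$, pseudomonotonicity gives $\langle Fy_t,v_t\rangle\ge0$, so $\Phi(t)=\beta(t)\le0$. Otherwise $\varsigma\alpha>0$ on $[0,1]$, and (3.2) gives $\varsigma\alpha(1/2)\ge\ell\tau s/8$. Then
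$$\Phi(1/2)\le1.05\,\ell\,(3s/2)^2-3\ell s^2<0.$$
The same argument applies to $[-1,0]$. By convexity $\Phi(0)\le0$, which is (3.1). $\square$

For the rest of this section, Assumption 3.1 is in force.

**Lemma 3.2.** *Let $b\in Ay$, $z\in C$ and $s=\|z-y\|$. Then*
$$\langle Fz-b,z-y\rangle\ge-\sqrt{s/\rho}\;|\langle b,z-y\rangle|\quad\text{if }s\le\rho,\tag{3.3}$$
$$\langle Fz,z-y\rangle\ge-2^{\lceil s/\rho\rceil}\|b\|\,s\quad\text{for every }s.\tag{3.4}$$
*If $p$ solves $\mathcal P(c,\mu)$, $z\in C$ and $s=\|z-p\|\le\rho$, then*
$$\langle Gz,z-p\rangle\ge\mu\big(s^2-d\,s^{3/2}/\sqrt\rho\big).\tag{3.5}$$

*Proof.* For $s\le\rho$ the function $t\mapsto t-\sqrt{s/\rho}\,|t|$ is nondecreasing. So (3.1) and (2.1) give (3.3). Applying (3.3) to $a\in Ap$ gives (3.5).

For (3.4), let $\phi(t)=\langle F(y+t(z-y)),z-y\rangle$. Then $\phi(0)\ge-\|b\|s$. By (3.1), $\phi(t')\ge2\min\{\phi(t),0\}$ whenever $0\le(t'-t)s\le\rho$. Apply this $\lceil s/\rho\rceil$ times. $\square$

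In Lemmas 3.3–3.5 we assume $\dim H<\infty$; this restriction is removed in Lemma 3.6. Their proofs use only A(2) and (3.1).

**Lemma 3.3.** *Let $p$ solve $\mathcal P(c,\mu)$.*

(i) *Let $\nu>0$, $z\in H$ and $e=\max\{\|z-p\|,d^2/\rho\}<\rho$. Then $\mathcal P\big(\frac{\mu c+\nu z}{\mu+\nu},\mu+\nu\big)$ has a solution $p'$ with $\|p'-p\|\le e$.*

(ii) *If $3d<\rho$, then $\mathcal P(c,\mu/2)$ has a solution $p'$ with $\|p'-c\|\le4d$.*

*Proof.* The new operators are $G+\nu(\cdot-z)$ and $G-\frac\mu2(\cdot-c)$. By Lemma 2.2, each has a solution $p'$ of its variational inequality on $C\cap\overline B(p,\rho)$. Put $s=\|p'-p\|$, test with $p$, and use (3.5). In case (i),
$$0\ge\mu s^{3/2}\big(\sqrt s-d/\sqrt\rho\big)+\nu s\big(s-\|z-p\|\big),$$
so $s\le e$. In case (ii), $0\ge s^2-ds-\frac12(s^2+ds)$, so $s\le3d$. In both cases $s<\rho$, and therefore $p'$ is a solution on all of $C$. $\square$

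Given a solution $p$ of $\mathcal P(c,\mu)$, we call the input $(c,\mu,z)$ *$(\eta,S)$-admissible* if
$$\|z-p\|\le S,\qquad d+S\le\eta\sqrt{\rho S}.\tag{3.6}$$
This implies $S\le\eta^2\rho$ and $d^2/\rho\le\eta^2S$.

**Lemma 3.4.** *There is an absolute constant $\eta_0\in(0,\delta]$ with the following property. If $K\le\eta_0\mu$ and $(c,\mu,z)$ is $(\eta_0,S)$-admissible, then $\|\mathcal I(c,\mu,z)-p\|\le\delta S$.*

*Proof.* Assume (3.6) and $K\le\eta\mu$, with $\eta$ small. No implied constant below depends on $\eta$.

*Step 1: an approximate potential.* For $v\in C$ put
$$h(v)=\lambda\int_0^1\langle G(p+t(v-p)),v-p\rangle\,dt.$$
Consider $v,v'\in C$ within $O(S)$ of $p$. For small $\eta$, the three points are within $\rho$ of each other. Let $s=\|v-v'\|$ and $\gamma\in\lambda(Gv+N_C(v))$. By (3.5) and (3.6),
$$h(v)\ge\tfrac12\lambda\mu\|v-p\|^2-O(\eta\lambda\mu S^2),\qquad\langle\gamma,v-p\rangle\ge-O(\eta\lambda\mu S^2).\tag{3.7}$$

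The vector $b=\gamma/\lambda-\mu(v-c)$ belongs to $Av$. Applying (3.3) to the points of the segment $[v,v']$, we obtain
$$\lambda\int_0^1\langle G(v+t(v'-v)),v-v'\rangle\,dt\le\langle\gamma,v-v'\rangle+\sqrt{s/\rho}\,\big(|\langle\gamma,v-v'\rangle|+\lambda\mu\|v-c\|s\big).$$
The operators $G$ and $F$ have the same circulation around the triangle $pvv'$. So the left side differs from $h(v)-h(v')$ by at most $\frac12\lambda K\|v-p\|s$. Also $\|v-c\|\sqrt{s/\rho}=O(\eta S)$ by (3.6). Hence
$$h(v)-h(v')\le\langle\gamma,v-v'\rangle+\sqrt{s/\rho}\,|\langle\gamma,v-v'\rangle|+O(\eta\lambda\mu Ss).\tag{3.8}$$
Taking $v'=p$ and using the second part of (3.7), we get
$$\tfrac12h(v)\le\langle\gamma,v-p\rangle+O(\eta\lambda\mu S^2).\tag{3.9}$$

*Step 2: an energy identity.* Put
$$\gamma_k=w_k-u_{k+1},\qquad\Delta_k=u_k-u_{k-1},\qquad t_k=1+k/8.$$
Then $\gamma_k\in\lambda(Gv_k+N_C(v_k))$. Since $\|u_{k+1}-v_k\|\le\|v_k-w_k\|/20$, we have
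$$\|u_{k+1}-v_k\|\le\|\gamma_k\|/19.\tag{3.10}$$
As functions of $w_k$, the vectors $v_k$ and $u_{k+1}$ are $2$-Lipschitz and $\gamma_k$ is $3$-Lipschitz. At $w_k=p$ they equal $p$, $p$ and $0$.

For $k\ge1$ let
$$q_k=(t_{k-1}-1)\Delta_k,\qquad V_k=\tfrac12\|u_k+q_k-p\|^2+\tfrac12\|q_k\|^2.$$
From $t_k\theta_k=t_{k-1}-1$ we get
$$q_k=t_k(\Delta_{k+1}+\gamma_k),\qquad u_k+q_k=u_{k+1}+q_{k+1}+t_k\gamma_k.$$
Expanding the two squares gives
$$V_k-V_{k+1}=t_k^2\|\gamma_k\|^2+(t_k-\tfrac12)\|\Delta_{k+1}\|^2+t_k\langle\gamma_k,u_{k+1}-p\rangle+(2t_k^2-t_k)\langle\gamma_k,\Delta_{k+1}\rangle.\tag{3.11}$$

*Step 3: induction.* We prove for $0\le n\le N$ that
$$W_n:=V_{n+1}+\tfrac12\lambda\mu t_n^2\|v_n-p\|^2+\tfrac12\sum_{k=1}^n\big(t_k^2\|\gamma_k\|^2+t_k\|\Delta_{k+1}\|^2\big)\le15S^2.\tag{3.12}$$
We have $\|v_0-p\|\le2S$, $\|\gamma_0\|\le3S$ and $V_1\le2S^2$. This proves (3.12) for $n=0$. Lipschitz continuity also gives
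$$h(v_0)\le\langle\gamma_0,v_0-p\rangle+\|v_0-p\|^2/40\le6.1\,S^2.$$

Let $n\ge1$, and assume (3.12) for all smaller indices. For $1\le k\le n$, the bound on $V_k$ gives $\|u_k-p\|=O(S)$ and $t_k\|\Delta_k\|=O(S)$; for $k=1$ use $\Delta_1=-\gamma_0$. Hence $\|w_k-p\|$ and $\|v_k-p\|$ are $O(S)$.

Moreover, $w_n-w_{n-1}=\theta_n\Delta_n-\gamma_{n-1}$, so $\|\gamma_n\|\le4\|\gamma_{n-1}\|+3\|\Delta_n\|$. Thus $t_n\|\gamma_n\|$ and $t_n\|\Delta_{n+1}\|$ are also $O(S)$. Put $s_k=\|v_k-v_{k-1}\|$, which is at most $\|\Delta_{k+1}\|+\|\gamma_k\|+\|\gamma_{k-1}\|$ by (3.10). We conclude that
$$\max_{1\le k\le n}t_ks_k=O(S),\qquad\sum_{k=1}^nt_ks_k^2=O(S^2),\qquad\sum_{k=1}^nt_k^2\|\gamma_k\|^2=O(S^2).\tag{3.13}$$

Now sum (3.11) over $1\le k\le n$. In the inner products, replace $u_{k+1}-p$ by $v_k-p$, and $\Delta_{k+1}$ by $v_k-v_{k-1}$. By (3.10) and $t_k\le\frac98t_{k-1}$, the total change is at most
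$$\frac2{19}\sum_{k=1}^nt_k^2\|\gamma_k\|\big(\|\gamma_k\|+\|\gamma_{k-1}\|\big)\le\frac14\sum_{k=0}^nt_k^2\|\gamma_k\|^2.$$

Next bound these inner products from below by (3.9) and (3.8). The errors containing $\lambda\mu$ add up to $O(\eta\lambda\mu S^2\sum_kt_k)=O(\eta S^2)$, because $\lambda\mu t_N^2=O(1)$. The remaining error is at most
$$\frac2{\sqrt\rho}\sum_{k=1}^nt_k^2\|\gamma_k\|s_k^{3/2}\le2\Big(\frac{\max_kt_ks_k}{\rho}\Big)^{1/2}\Big(\sum_kt_k^2\|\gamma_k\|^2\Big)^{1/2}\Big(\sum_kt_ks_k^2\Big)^{1/2}.$$
By (3.13) and $S\le\eta^2\rho$, this is $O(\eta S^2)$. Here the exponent $1/2$ in Lemma 3.1 is used in full.

Let $m_k=2t_k^2-t_k/2\ge t_k^2$. Then $2t_k^2-t_k=m_{k-1}-\frac3{32}$, so the values of $h$ telescope:
$$\begin{aligned}V_{n+1}+m_nh(v_n)&+\frac3{32}\sum_{k=0}^{n-1}h(v_k)+\frac12\sum_{k=1}^n\big(t_k^2\|\gamma_k\|^2+t_k\|\Delta_{k+1}\|^2\big)\\&\le V_1+\tfrac32h(v_0)+\tfrac14\|\gamma_0\|^2+O(\eta S^2)\le14S^2+O(\eta S^2).\end{aligned}$$
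By (3.7), $W_n\le14S^2+O(\eta S^2)$. The implied constant does not depend on $n$. Hence a sufficiently small absolute $\eta=\eta_0$ closes the induction.

Finally, (3.12) gives $\|v_N-p\|^2\le1920\,S^2/(\lambda\mu N^2)\le\delta^2S^2$. $\square$

**Lemma 3.5.** *Procedure $\mathcal R(c,\mu,z)$ costs $O(1+\sqrt{L/\mu}+\sqrt{LK}/\mu)$. Its output satisfies*
$$\|y-p\|+\|b-a\|/\mu\le8\delta S\tag{3.14}$$
*in each of the following cases:*

(i) *$\mu\ge L/\delta$ and $\|z-p\|\le S$;*

(ii) *$\mu\ge\sigma$ and the input is $(\eta_0,S)$-admissible;*

(iii) *the input is $(\eta_1,S)$-admissible.*

*Proof.* (i) Since $p=P_C(c-Fp/\mu)$, we have $\|y-p\|\le\delta S$. Also $b-a=\mu(p-y)+Fy-F(P_Cz)$, so $\|b-a\|\le3\delta\mu S$.

(ii) We use induction on the number of doublings of $\mu$ that remain, with (i) as the base. Write $\eta=\eta_0$. By Lemma 3.4,
$$\|z'-p\|\le\delta S.\tag{3.15}$$
Lemma 3.3(i), with $\nu=\mu$, gives a solution $p'$ of $\mathcal P((c+z')/2,2\mu)$ with $\|p'-p\|\le\delta S$. Denote its associated quantities by $a'$ and $d'$. Then $\|z'-p'\|\le S/4$ and $d'\le d/2+\frac32\delta S$. Hence
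$$d'+S/4\le(d+S)/2\le\eta\sqrt{\rho S/4},$$
so the next input is $(\eta,S/4)$-admissible. Furthermore,
$$\|a'-a\|=\mu\|(z'-p)+2(p-p')\|\le3\delta\mu S.$$
By the induction hypothesis,
$$\|y-p\|+\frac{\|b-a\|}\mu\le2\Big(\|y-p'\|+\frac{\|b-a'\|}{2\mu}\Big)+4\delta S\le8\delta S.$$

(iii) The same induction works with $\eta=\eta_1$, once we prove (3.15) for $z'=\mathcal J(c,\mu,z)$. Put $\kappa=\mu/\sigma<1$, and suppose that $\|z_k-p\|\le S$.

By Lemma 3.3(i), the problem passed to $\mathcal R$ at step $k$ has a solution $p'$ with $\|p'-p\|\le S$. Let
$$S'=\|z_k-p'\|+\delta\kappa S\le3S.$$
For this problem $d'\le\kappa(d+S)+S'$, and therefore
$$d'+S'\le\kappa\eta_1\sqrt{\rho S}+2S'\le(\delta^{-1/2}+4)\eta_1\sqrt{\rho S'}\le\eta_0\sqrt{\rho S'}.$$
So (ii) applies to this call. Its output $(y,b)$ satisfies
$$\sigma(y-z_{k+1})=b-a'+(\mu+\sigma)(y-p'),\qquad S'\le\|z_k-y\|+8\delta S'+\delta\kappa S.$$
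It follows that
$$\|y-z_{k+1}\|\le16\delta S'\le17\delta\big(\|z_k-y\|+\delta\kappa S\big),\qquad\|y-p\|\le2S.$$

Let $j=b+\mu(y-c)\in Gy+N_C(y)$. By (3.5) and (3.6),
$$\langle j,y-p\rangle\ge\mu\big(\|y-p\|^2-3\eta_1S^2\big).$$
Consequently,
$$\begin{aligned}\|z_{k+1}-p\|^2&=\|z_k-p\|^2-\tfrac2\sigma\langle j,y-p\rangle+\|y-z_{k+1}\|^2-\|y-z_k\|^2\\&\le\|z_k-p\|^2-2\kappa\|y-p\|^2-\tfrac12\|y-z_k\|^2+\kappa(6\eta_1+578\delta^4)S^2\\&\le(1-\kappa/4)\|z_k-p\|^2+\kappa\delta^2S^2/8.\end{aligned}$$
In particular, the bound $\|z_k-p\|\le S$ persists. After $\lceil60/\kappa\rceil$ steps, the squared distance is at most $(e^{-15}+\delta^2/2)S^2\le\delta^2S^2$. This proves (3.15).

*Cost.* For $\mu<L/\delta$, Procedure $\mathcal I$ costs $O(\sqrt{L/\mu})$. Summing over the doublings, $\mathcal R$ costs $O(1+\sqrt{L/\mu})$ when $\mu\ge\sigma$. Hence $\mathcal J$ costs
$$O\Big(\frac\sigma\mu\big(1+\sqrt{L/\sigma}\big)\Big)=O\big(\sqrt{LK}/\mu\big),$$
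where we used $K\le2L$. A second geometric sum completes the proof. $\square$

**Lemma 3.6.** *In any real Hilbert space, Step 2 of Algorithm 3.1 ends at cost*
$$O\big(1+\sqrt{LD/\varepsilon_m}+\sqrt{LK}\,D/\varepsilon_m\big),$$
*and $\operatorname{dist}(x_m,T_m)\ge\frac12\|y_m-x_m\|$.*

*Proof.* Consider any finite initial list of trials, and let $E$ be the span of all vectors computed in them, together with $x_m$. Replacing $(H,C,F)$ by $(E,C\cap E,P_EF)$ changes none of these vectors, and it preserves A(2) and (3.1). So Lemmas 3.3–3.5 apply.

We claim that each trial has a solution $p$ for which (3.14) holds with $S=d=\|x_m-p\|$. In the first trial, $p$ exists because $z\mapsto P_C(x_m-Fz/\mu)$ is a contraction of $C$, and Lemma 3.5(i) applies.

Suppose that the claim holds for a trial that does not end the search. Then $\|y-x_m\|<D$, so $d\le2D$. By Lemma 3.3(ii), the next trial has a solution with $d\le8D\le\eta_1^2\rho/4$. Its input is therefore $(\eta_1,d)$-admissible, and Lemma 3.5(iii) proves the claim.

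Thus in every trial
$$\|b-\mu(x_m-y)\|\le8\delta\mu d\le\tfrac13\mu\|x_m-y\|.$$
This gives $\|b\|\le\frac43\mu\|x_m-y\|$ and $\langle b,x_m-y\rangle\ge\frac23\mu\|x_m-y\|^2$, which imply the distance estimate. The first of these inequalities also shows that the search ends at the latest when $\mu\le\varepsilon_m/(2D)$. Every trial after the first therefore has $\mu>\varepsilon_m/(4D)$. Since $\mu\le L/\delta$, the costs in Lemma 3.5 sum geometrically to the stated bound. $\square$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Let $p^*=P_{SOL(g,C)}x_0$, and let $R>0$ satisfy $R\ge\|x_0-p^*\|$.*

(i) *For every $\varepsilon\in(0,\varepsilon_0]$, Algorithm 3.1 records a point of residual at most $\varepsilon$ at total cost*
$$O\Big(\log\frac{\varepsilon_0}\varepsilon+\Big(1+\frac{R^2}{D^2}\Big)\Big(1+\sqrt{\frac{LD}\varepsilon}+\frac{\sqrt{LK}\,D}\varepsilon\Big)\Big).$$
*In particular, let $\zeta=1+R/r$, $\varepsilon_0=\varepsilon$ and $D=\min\{R,\eta_1^2\rho/32\}$. Then the cost is*
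$$O\Big(\zeta^2+\zeta^{3/2}\sqrt{\frac{LR}\varepsilon}+\zeta\,\frac{\sqrt{LK}\,R}\varepsilon\Big).\tag{3.16}$$

(ii) *The sequences $\{x_m\}$ and $\{y_m\}$ converge strongly to $p^*$.*

*Proof.* For $z\in SOL(g,C)$, (2.1) and Lemma 2.1 give
$$\langle b_m,y_m-z\rangle\ge\langle Fy_m,y_m-z\rangle\ge0.$$
So $SOL(g,C)\subset T_m$. Since $T_0'=H$, the projection inequality gives $SOL(g,C)\subset T_m'$ by induction. Hence the iterates are well defined and $\|x_m-x_0\|\le\|p^*-x_0\|$.

Because $x_{m+1}\in T_m\cap T_m'$, Lemma 3.6 yields
$$\tfrac14\|y_m-x_m\|^2\le\|x_{m+1}-x_m\|^2\le\|x_{m+1}-x_0\|^2-\|x_m-x_0\|^2.$$
Therefore
$$\sum_m\|y_m-x_m\|^2\le4R^2.\tag{3.17}$$

(i) By (3.17), at most $4R^2/D^2$ iterations make no record. Up to the first record with $\varepsilon_m\le\varepsilon$, all tolerances exceed $\varepsilon/2$. The recording iterations have tolerances $\varepsilon_0,\varepsilon_0/2,\dots$. Summing the costs of Lemma 3.6 gives the first bound. For (3.16), note that the chosen $D$ is within absolute factors of $R/\zeta$.

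(ii) All but finitely many iterations make a record, so $b_m\to0$. Also $y_m-x_m\to0$ by (3.17). Let $\bar x$ be a weak cluster point of $\{x_m\}$. It is a weak cluster point of $\{y_m\}$, so it lies in $C$.

Fix $z\in C$. Since $\{y_m\}$ is bounded, (3.4) gives $\liminf_m\langle Fz,z-y_m\rangle\ge0$. Hence $\langle Fz,z-\bar x\rangle\ge0$, and $\bar x\in SOL(g,C)$ by Lemma 2.1. As $\|\bar x-x_0\|\le\|p^*-x_0\|$, we have $\bar x=p^*$. Thus $x_m\rightharpoonup p^*$. Together with $\|x_m-x_0\|\le\|p^*-x_0\|$, this gives $x_m\to p^*$, and then $y_m\to p^*$. $\square$

## 4. APPLICATION TO VARIATIONAL INEQUALITY AND MINIMIZATION PROBLEMS

For $g(x,y)=\langle Fx,y-x\rangle$, problem (1.1) is the variational inequality of finding $x^*\in C$ with $\langle Fx^*,y-x^*\rangle\ge0$ for all $y\in C$. Theorem 3.1 applies as it stands. Under an error bound it gives an accelerated linear rate.

**Corollary 4.1.** *Suppose that Condition A holds and that, for some $\gamma\in(0,L]$,*
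$$\gamma\operatorname{dist}(y,SOL(g,C))\le\operatorname{dist}(0,Ay)\quad\forall y\in C.$$
*Let $R$ and $\zeta$ be as in Theorem 3.1. For every $J\ge1$, restarting Algorithm 3.1 gives a point within $2^{-J}R$ of $SOL(g,C)$ at cost*
$$O\Big((\zeta^2+J)\big(\sqrt{L/\gamma}+\sqrt{LK}/\gamma\big)\Big).$$

*Proof.* Put $R_j=2^{-j}R$. In run $j=0,\dots,J-1$, apply (3.16) with $R_j$ and $\varepsilon=\gamma R_j/2$, starting from the previous output. By the error bound, the new output is within $R_{j+1}$ of the solution set. Finally, $\sum_{j<J}(1+R_j/r)^2=O(\zeta^2+J)$. $\square$

The error bound holds, for example, if $F$ is $\gamma$-strongly pseudomonotone. Indeed, then $\gamma\|y-p^*\|^2\le\langle Fy,y-p^*\rangle\le\langle b,y-p^*\rangle$ for every $b\in Ay$.

A differentiable function $f$ is *pseudoconvex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. On an open convex set its gradient is pseudomonotone [15].

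**Corollary 4.2.** *Let $f$ be pseudoconvex on $U$ and attain its minimum over $C$. Suppose that $F=\nabla f$ is Lipschitz on $C$ and satisfies A(3). Run Algorithm 3.1 with $K=0$, and let $\hat y_N$ be the last point recorded within cost $N$. Then $\hat y_N$ converges strongly to the minimizer nearest to $x_0$, and*
$$\operatorname{dist}(0,A\hat y_N)=O(N^{-2}),\qquad f(\hat y_N)-\min_Cf=o(N^{-2})\qquad(N\to\infty).$$
*The constant in the first estimate depends only on $L,R,D,\varepsilon_0$, and not on the dimension.*

*Proof.* Strong convergence and the first estimate follow from Theorem 3.1. Let $b\in A\hat y_N$ have least norm, and put $s=\|\hat y_N-p^*\|$. Integrating (3.4) along $[\hat y_N,p^*]$ gives
$$f(\hat y_N)-f(p^*)\le2^{\lceil s/\rho\rceil}\|b\|\,s.$$
Since $s\to0$, the second estimate follows. $\square$

By Remark 3.1, this covers every pseudoconvex function with Lipschitz Hessian near a compact convex set $C\subset\mathbb R^n$, unless its gradient and Hessian vanish together at a point of $C$.

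## 5. EXAMPLE AND OPTIMALITY

We first give a nonmonotone version of (1.3) whose constants do not depend on the dimension.

**Example 5.1.** Let $Q$ and $P-Q$ be bounded, self-adjoint and positive semidefinite. Put $T=P+Q$, assume $\|T\|=1$, and let $\phi(x)=\frac12\langle Tx,x\rangle$. For $C\subset\overline B(0,2)$ consider
$$g(x,y)=e^{-\phi(x)}\langle Px+Qy,\,y-x\rangle.$$
This is a monotone bifunction multiplied by a positive weight, so it is pseudomonotone on $H$. We have
$$Fx=e^{-\phi(x)}Tx,\qquad F'(x)=e^{-\phi(x)}(T-Tx\otimes Tx).$$
Thus $K=0$, and $\langle F'(x)x,x\rangle<0$ whenever $\phi(x)>1/2$. Any minimizer of $\phi$ over $C$ is a solution.

On $C$ we have $\max\{\|Fx\|,\|F'(x)\|\}\ge e^{-2}/2$, and $F'$ has an absolute Lipschitz constant on $B(0,3)$. By Remark 3.1, Condition A holds with absolute $L$ and $r$. For $x_0\in C$, the cost is $O(1+\varepsilon^{-1/2})$, whatever the rest of the spectrum of $T$.

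We now show that both terms in (1.4) are necessary. The proof uses Nemirovsky's reduction to polynomial approximation [19].

**Theorem 5.1.** *Let $C=H$ be infinite-dimensional, and let $L,R>0$ and $0\le K\le2L$. Consider a deterministic method that starts at $0$, evaluates $F$ at $N$ points and returns a point $y$. There is an affine monotone operator $F$, with a zero of norm $R$, that satisfies Condition A for every $r>0$ and for which*
$$\|Fy\|\ge R\,\max\Big\{\frac L{2(N+1)^2},\ \frac{\sqrt{LK}}{12(N+1)}\Big\}.$$

*Proof.* Put $n=N+1$ and $\kappa=K/2$, and denote the maximum by $\omega$. Let $\Sigma=[0,L]\cup[-i\kappa,i\kappa]\subset\mathbb C$.

*Step 1.* We show that every real polynomial $Q$ of degree at most $n$ satisfies
$$\omega\,|Q'(0)|\le\max_\Sigma|Q|.\tag{5.1}$$
Assume $|Q|\le1$ on $\Sigma$. Lemma 2.3 gives $|Q'(0)|\le2n^2/L$. This proves (5.1) if $n^2\kappa\le L$.

Otherwise let $\beta=2n\sqrt{\kappa/L}>2$. By Lemma 2.3 and $\operatorname{arcosh}(1+u)\le\sqrt{2u}$, we have $\log|Q|\le\beta$ on the disc $|z|\le\kappa$. On its vertical diameter, $\log|Q|\le0$. In either half-disc, the harmonic measure of the semicircle at $z$ is at most $\frac4\pi\arctan(|z|/\kappa)$. The maximum principle for subharmonic functions [22] therefore gives
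$$\log|Q(z)|\le\frac{4\beta|z|}{\pi\kappa}.$$
So $|Q|<4$ on the circle $|z|=\kappa/\beta$. Cauchy's estimate yields $|Q'(0)|\le4\beta/\kappa\le12n/\sqrt{LK}$, which completes the proof of (5.1).

*Step 2.* By the Hahn–Banach and Riesz theorems, $Q'(0)=\operatorname{Re}\int Q\,dm$ for all these $Q$, where $m$ is a complex measure on $\Sigma$ of total variation at most $1/\omega$. Let $\nu=|m|/|m|(\Sigma)$. Then $\|Q\|_{L^2(\nu)}\ge\omega|Q'(0)|$.

Regard $X=L^2(\nu;\mathbb C)$ as a real Hilbert space, and define $(F_0x)(z)=z\,(x(z)-R)$. This affine operator is monotone and $L$-Lipschitz. It has curl at most $2\kappa=K$, and it vanishes at the constant function $R$.

Let $X_j$ be the real span of $z,\dots,z^j$, with $X_0=\{0\}$. Then $F_0X_{j-1}\subset X_j$. For $x\in X_N$, $F_0x$ is represented by a real polynomial of degree at most $n$ whose derivative at $0$ is $-R$. Hence
$$\|F_0x\|\ge\omega R\quad\forall x\in X_N.\tag{5.2}$$

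*Step 3.* We construct a linear isometry $\Pi:X\to H$ and take $F=\Pi F_0\Pi^*$. Let $q_1,\dots,q_N$ be the queries and $q_{N+1}=y$. When $q_j$ is received, extend $\Pi$ from $X_{j-1}$ to $X_j$ so that $\Pi(X_j\ominus X_{j-1})$ is orthogonal to $q_1,\dots,q_j$. At the end, extend $\Pi$ to $X$ so that $\Pi(X_{N+1}^\perp)$ is orthogonal to all the $q_j$. These extensions exist because $X$ is separable and $\dim H=\infty$.

Then $\Pi^*q_j\in X_{j-1}$, so $Fq_j$ depends only on the part of $\Pi$ fixed when $q_j$ is answered. The answers are therefore consistent with the final operator $F$. By (5.2), $\|Fy\|\ge\omega R$. The operator $F$ inherits the listed properties of $F_0$, and A(3)(b) holds because $F'$ is constant. $\square$

## 6. CONCLUSION

For equilibrium problems that are pseudomonotone near the feasible set and nondegenerate, inertia attains the complexity $\sqrt{LR/\varepsilon}+\sqrt{LK}R/\varepsilon$ when $R/r$ is bounded. This order is optimal among deterministic dimension-free methods, even for affine monotone problems. The same iterates converge strongly.

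The hypotheses differ from those of [14]. Weak semicontinuity is not needed, but we require a diagonal gradient, nondegeneracy, pseudomonotonicity on a neighbourhood of $C$, and known bounds for $L$, $K$ and $r$. The absolute constants are large, and we make no claim about numerical performance. We have not determined the best dependence on $R/r$, or whether the bound survives when pseudomonotonicity holds on $C$ alone.
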